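# Bias and Variance of Normalized Importance Sampling for POMDPs using a Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short derivation of Shelton's formulas for the bias and variance of importance sampling comparisons between two POMDP policies. The normalized comparison is the determinant of an average of independent singular $2\times 2$ matrices. Centering those matrices writes it as a constant plus uncorrelated terms, so one identity yields both its mean and its exact variance. The argument allows a different sampling policy on every trial and needs only second moments. Three of the four published formulas follow as stated. The fourth is false as printed: on a two-action problem it predicts a negative variance. We prove the corrected formula, with an explicit error bound valid for every sample size.

## 1 Introduction

Suppose an agent has run a sequence of policies in a partially observable Markov decision process (POMDP), and must use the recorded trials to decide which of two new policies is better. Importance sampling estimates the difference in their expected returns without a model of the world. The bias and variance of this estimate tell the agent how far to trust it.

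[Shelton, 2001a] studies an unnormalized and a normalized estimate of the difference. Its main result is a set of four formulas, a mean and a variance for each. The derivation is deferred to the appendix of [Shelton, 2001b]. We have not had access to that appendix, so our comments concern the formulas as printed in the conference paper.

The unnormalized case is well understood. The weights are the balance heuristic of [Veach and Guibas, 1995], and [Agarwal et al., 2017] computes the mean and variance just as we do. The work lies in the normalized case, where the estimate is quadratic in the data and its second moment is a fourfold sum over trials. The usual alternative to expanding such a sum is to linearize. For a single sampling policy, [Jeunen and Ustimenko, 2024] applies the delta method to a difference of normalized estimates and obtains an approximate variance. [Jeunen and Gupta, 2026] treats the $O(1/n^2)$ remainder for one normalized estimate with bounded weights, using a tail bound and third and fourth moments.

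Our tools are classical. The determinant of a sum of rank-one matrices has no terms that repeat a summand. This is the Cauchy–Binet formula, and [Khosoussi, 2017] studies expectations of such determinants. The splitting of a sum over pairs into uncorrelated terms comes from the theory of U-statistics begun in [Hoeffding, 1948]; [Song, 2026] contains a recent instance for a bilinear function of matrices. What we add is the observation that Shelton's normalized difference is such a determinant. The splitting then amounts to multiplying out a product, and no fourfold sum, Taylor expansion, tail bound, or higher moment is needed. None of the cited results is assumed below.

Section 2 defines the estimators and rewrites the normalized difference. Section 3 states and proves the formulas. Section 4 works through a small problem that refutes the printed variance and checks the corrected one. An appendix, not needed for the main result, treats the normalized difference with its denominator retained.

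## 2 Estimators

### 2.1 Notation

We keep the setting of [Shelton, 2001a]. A history $h$ is the record of one trial, $R(h)$ is its return, and $p(h|\pi)$ is its density under policy $\pi$. All of these densities have the same support, to which we restrict attention. Integrals are sums in the discrete case.

The sampling policies $\pi^1,\dots,\pi^n$ are fixed, and the histories $h^i\sim p(\cdot|\pi^i)$ are independent. The policies to be compared are $\pi_A$ and $\pi_B$, with expected returns $R_A$ and $R_B$. The letters $X$ and $Y$ range over $\{A,B\}$. Define

$$\bar p(h)=\frac1n\sum_i p(h|\pi^i),\qquad \tilde p(h,g)=\frac1n\sum_i p(h|\pi^i)\,p(g|\pi^i),\qquad w_X(h)=\frac{p(h|\pi_X)}{\bar p(h)} .$$

The unknown dynamics of the world cancel in the weight $w_X$, so the agent can compute it. We use nothing else about the form of the densities, so reactive policies and finite-state controllers are both covered. In statements involving $O(\cdot)$, the number of trials grows while the sampling policies and their relative frequencies stay fixed. Then $\bar p$, $\tilde p$, and $w_X$ do not change with $n$.

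### 2.2 Importance Sampling

For a function $f$ of a history, let $\widehat f=\frac1n\sum_i f(h^i)$ and

$$V(f)=\frac1n\sum_i \operatorname{var}[f(h^i)]=\int f(h)^2\,\bar p(h)\,dh-\iint f(h)f(g)\,\tilde p(h,g)\,dh\,dg .$$

By linearity and independence,

$$E[\widehat f\,]=\int f(h)\,\bar p(h)\,dh,\qquad \operatorname{var}[\widehat f\,]=\frac1n V(f). \tag{1}$$

In particular $E[\widehat{Rw_X}]=R_X$ and $E[\widehat{w_X}]=1$. The unnormalized estimate of $R_X$ is $\widehat{Rw_X}$, and the unnormalized difference is

$$D_U=\widehat{Rw_A}-\widehat{Rw_B}.$$

### 2.3 Normalized Estimates

The normalized estimate of $R_X$ is $\widehat{Rw_X}/\widehat{w_X}$. The difference of the two quotients is

$$D_Q=\frac{D_N}{\widehat{w_A}\,\widehat{w_B}},\qquad\text{where}\qquad D_N=\widehat{Rw_A}\;\widehat{w_B}-\widehat{Rw_B}\;\widehat{w_A}.$$

The denominator is positive and each of its factors has mean one. The numerator $D_N$ therefore decides the comparison, and it is the quantity that Shelton's formulas describe (see his footnote 2).

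### 2.4 Normalized Differences as Determinants

To trial $i$ attach the matrix

$$Z^i=\begin{pmatrix} R(h^i)\,w_A(h^i) & R(h^i)\,w_B(h^i)\\ w_A(h^i) & w_B(h^i)\end{pmatrix},\qquad\text{so that}\qquad D_N=\det\Big(\frac1n\sum_i Z^i\Big).$$

The determinant of a $2\times2$ matrix is a quadratic form in its entries. With the symmetric bilinear form

$$\langle P,Q\rangle=P_{11}Q_{22}+P_{22}Q_{11}-P_{12}Q_{21}-P_{21}Q_{12},$$

it expands like the square of a sum:

$$\det\Big(\sum_i P^i\Big)=\sum_i\det P^i+\sum_{i<j}\langle P^i,P^j\rangle . \tag{2}$$

The rows of $Z^i$ are proportional, so $\det Z^i=0$ and

$$D_N=\frac1{n^2}\sum_{i<j}\langle Z^i,Z^j\rangle . \tag{3}$$

We write $|P|$ for the Euclidean norm of the four entries of $P$. The Cauchy–Schwarz inequality gives $|\langle P,Q\rangle|\le|P|\,|Q|$.

## 3 Estimator Properties

### 3.1 Means and Variances

The results use the following quantities:

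$$\begin{aligned}
b_{A,B}&=\iint [R(h)-R(g)]\,w_A(h)\,w_B(g)\,\tilde p(h,g)\,dh\,dg\\
f_U&=R\,w_A-R\,w_B\\
f_N&=(R-R_B)\,w_A-(R-R_A)\,w_B\\
f_Q&=(R-R_A)\,w_A-(R-R_B)\,w_B\\
\kappa&=\max_i E\big[|Z^i|^2\big].
\end{aligned}$$

None of them changes with $n$ when the sampling frequencies are fixed. The second moment $\kappa$ is finite, for example, whenever rewards are bounded and there are finitely many observation-action sequences.

**Theorem.** *For every $n$ and every choice of sampling policies,*

$$E[D_U]=R_A-R_B \tag{4}$$

$$E[D_N]=R_A-R_B-\frac1n\,b_{A,B} \tag{5}$$

$$\operatorname{var}[D_U]=\frac1n V(f_U) \tag{6}$$

$$\operatorname{var}[D_N]=\frac1n V(f_N)+\rho,\qquad |\rho|\le\frac{3\kappa^2}{n^2}. \tag{7}$$

*The means require only that $R_A$ and $R_B$ exist and be finite. Equation 6 requires $\int f_U^2\,\bar p<\infty$, and equation 7 requires $\kappa<\infty$.*

To compare with [Shelton, 2001a], recall its moments

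$$s^2_{X,Y}=\int R^2\,w_X\,w_Y\,\bar p\,dh,\qquad \eta^2_{X,Y}=\iint R(h)w_X(h)\,R(g)w_Y(g)\,\tilde p(h,g)\,dh\,dg .$$

Their overlined versions have $(R-R_X)w_X$ and $(R-R_Y)w_Y$ in place of $Rw_X$ and $Rw_Y$. Expanding the definition of $V$ gives

$$V(f_U)=(s^2_{A,A}-2s^2_{A,B}+s^2_{B,B})-(\eta^2_{A,A}-2\eta^2_{A,B}+\eta^2_{B,B}),$$

and the same expression with overlines is $V(f_Q)$. Thus equations 4, 5, and 6 are exactly the first three published formulas. The fourth published formula reads

$$\operatorname{var}[D_N]\overset{?}{=}\frac1nV(f_Q)-\frac3n(R_A-R_B)\,b_{A,B}+O\Big(\frac1{n^2}\Big). \tag{8}$$

Equation 7 corrects it in two ways. The centering constants $R_A$ and $R_B$ trade places, and the term containing $b_{A,B}$ disappears. The two formulas agree when $R_A=R_B$. Section 4 shows that equation 8 fails in general.

### 3.2 Derivation

Since $D_U=\widehat{f_U}$, equations 4 and 6 are instances of equation 1.

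For $D_N$, write $Z^i=M^i+\xi^i$ with $M^i=E[Z^i]$. The $\xi^i$ are independent and have mean zero. By equation 1, the average of the $M^i$ is

$$M=\begin{pmatrix}R_A&R_B\\1&1\end{pmatrix}.$$

Substituting into equation 3 and using $\sum_{j\ne i}M^j=nM-M^i$ gives

$$D_N=\frac1{n^2}\sum_{i<j}\langle M^i,M^j\rangle+\frac1n\sum_i\Big\langle \xi^i,\,M-\frac{M^i}n\Big\rangle+\frac1{n^2}\sum_{i<j}\langle\xi^i,\xi^j\rangle . \tag{9}$$

Both remaining formulas are read from this identity.

**The mean.** Each term of the last two sums is linear in every $\xi^k$ it contains, and so has mean zero. By equation 2, the first sum gives

$$E[D_N]=\det M-\frac1{n^2}\sum_i\det M^i .$$

Here $\det M=R_A-R_B$, and

$$\det M^i=\iint[R(h)-R(g)]\,w_A(h)\,w_B(g)\,p(h|\pi^i)\,p(g|\pi^i)\,dh\,dg .$$

The average of these determinants is $b_{A,B}$, which proves equation 5.

**The variance.** The terms of equation 9 are square integrable, by independence and $|\langle P,Q\rangle|\le|P||Q|$. Given two different random terms, some $\xi^k$ appears in exactly one of them. Their product is linear in that $\xi^k$, and so has mean zero. The variances therefore add:

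$$\operatorname{var}[D_N]=\frac1{n^2}\sum_iE\Big[\Big\langle\xi^i,\,M-\frac{M^i}n\Big\rangle^2\Big]+\frac1{n^4}\sum_{i<j}E\big[\langle\xi^i,\xi^j\rangle^2\big]. \tag{10}$$

This formula is exact. The definition of the bilinear form gives $\langle Z^i,M\rangle=f_N(h^i)$, and hence $\sum_iE[\langle\xi^i,M\rangle^2]=nV(f_N)$. Expanding the first square in equation 10 thus gives $\frac1nV(f_N)+\rho$, where

$$\rho=-\frac2{n^3}\sum_iE\big[\langle\xi^i,M\rangle\langle\xi^i,M^i\rangle\big]+\frac1{n^4}\sum_iE\big[\langle\xi^i,M^i\rangle^2\big]+\frac1{n^4}\sum_{i<j}E\big[\langle\xi^i,\xi^j\rangle^2\big].$$

Because $|M^i|^2+E[|\xi^i|^2]=E[|Z^i|^2]$, each of $E[|\xi^i|^2]$, $|M^i|^2$, and $|M|^2$ is at most $\kappa$. Every expectation in $\rho$ is therefore at most $\kappa^2$ in absolute value. The first sum has $n$ terms, and the other two together have at most $n^2$. So $|\rho|\le3\kappa^2/n^2$, which proves equation 7. ∎

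## 4 Example

### 4.1 Two-action Problem

Take a world with one state, one time step, and two actions. The first action pays 1 and the second pays 0. The policy $\pi_B$ and all of the sampling policies choose uniformly. The policy $\pi_A$ chooses the first action with probability $(1+d)/2$, where $0<d<1$. Every action thus has positive probability under every policy.

Encode the first action as $\epsilon=1$ and the second as $\epsilon=-1$. Then

$$R=\frac{1+\epsilon}2,\qquad w_A=1+d\epsilon,\qquad w_B=1,\qquad R_A=\frac{1+d}2,\qquad R_B=\frac12 .$$

Every $M^i$ equals $M$, so $b_{A,B}=R_A-R_B=d/2$. Using $\epsilon^2=1$, we find $f_Q=-d^2\epsilon/2$ and $f_N=d$. Hence $V(f_Q)=d^4/4$ and $V(f_N)=0$.

The right side of equation 8 is now

$$\frac{d^4-3d^2}{4n}+O\Big(\frac1{n^2}\Big),$$

which is negative for all large $n$. It cannot be the variance of $D_N$, or of any rescaling of it.

### 4.2 Direct Calculation

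Let $S=\frac1n\sum_i\epsilon^i$. From the definition of $D_N$,

$$D_N=\frac{(1+d)(1+S)}2-\frac{(1+S)(1+dS)}2=\frac d2(1-S^2)=\frac d2\Big(1-\frac1n\Big)-\frac d{n^2}\sum_{i<j}\epsilon^i\epsilon^j .$$

Therefore

$$E[D_N]=\frac d2\Big(1-\frac1n\Big),\qquad \operatorname{var}[D_N]=\frac{d^2(n-1)}{2n^3}.$$

These values agree with equations 5 and 10, since here $\langle\xi^i,M\rangle=0$ and $\langle\xi^i,\xi^j\rangle=-d\,\epsilon^i\epsilon^j$.

The variance has no term of order $1/n$. If the 3 in equation 8 were replaced by a constant $c$, we would need $d^4-cd^2=0$ for every $d$ in $(0,1)$. So the printed formula cannot be repaired just by changing that coefficient or deleting the term.

## 5 Conclusion

Viewed as a determinant, the normalized difference is easy to analyze. Its bias comes from the determinants of the expected single-trial matrices, and its variance is the sum of squares in equation 10. The variance is still $O(1/n)$, as Shelton concluded, but with a different leading coefficient.

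His overlined moments do have a role. The appendix shows that they give the leading variance of $D_Q$, in which the denominator is kept.

Like the original formulas, ours concern sampling policies fixed in advance. When each policy is chosen from earlier results, as in greedy search, the matrices $Z^i$ are dependent and a different argument is needed.

## A Keeping the Denominator

Assume that $|R|\le C$ and $\int(w_A^4+w_B^4)\,\bar p\,dh<\infty$. We show that

$$\operatorname{var}[D_Q]=\frac1nV(f_Q)+O\Big(\frac1{n^2}\Big). \tag{11}$$

The leading term is the familiar delta-method variance. The moment estimates are the standard ones, used for a single sampling policy in [Jeunen and Gupta, 2026].

Let

$$e_X=\frac{\widehat{Rw_X}}{\widehat{w_X}}-R_X,\qquad u_X=\widehat{Rw_X}-R_X\,\widehat{w_X},\qquad v_X=1-\widehat{w_X}.$$

By equation 1, the four variables $u_A,u_B,v_A,v_B$ have mean zero. Each is therefore an average of $n$ independent centered terms, whose fourth moments are bounded uniformly in $n$. When a product of such averages is expanded, any term in which some trial appears exactly once has mean zero. This leaves $n$ terms in a product of three averages, and at most $3n^2$ terms in a fourth power. So a product of any three of these variables has mean $O(n^{-2})$, and each variable has $L^4$ norm $O(n^{-1/2})$.

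Put $r_X=e_Xv_X$. Since $e_X(1-v_X)=u_X$,

$$e_X=u_X+r_X,\qquad r_X=u_Xv_X+e_Xv_X^2 .$$

A normalized estimate is a weighted average of returns, so $|e_X|\le2C$. The first identity then gives $\|e_X\|_4\le\|u_X\|_4+2C\|v_X\|_4=O(n^{-1/2})$. By Hölder's inequality and the bound on triple products,

$$E[r_X^2]=O(n^{-2}),\qquad E[u_Yr_X]=E[u_Yu_Xv_X]+E[u_Ye_Xv_X^2]=O(n^{-2}).$$

Hence $\operatorname{var}[D_Q]=\operatorname{var}[e_A-e_B]=\operatorname{var}[u_A-u_B]+O(n^{-2})$. Finally $u_A-u_B=\widehat{f_Q}$, so equation 11 follows from equation 1. ∎
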